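\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Federating Any Tabular RL Algorithm:\\ Lossless Regret Speedup under Adversarial Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Linear regret speedup with low communication cost has been established in federated reinforcement learning one algorithm at a time. We show that, for tabular episodic Markov Decision Processes (MDPs), it is available to every algorithm, even when an adversary decides which agents act and where their episodes start. Our protocol, FedSpec, takes a single-agent learner as a black box. On every MDP, the expected total regret of $M$ agents is at most $1+\varepsilon$ times the regret of that learner on the worst ordering of the same initial states, plus an additive term. This term and the communication cost are linear in $M$, polynomial in $1/\varepsilon$ and the size of the MDP, and polylogarithmic in the number of steps $T$. The adversary may react to the policies played, but it does not see the trajectories. The protocol runs the learner ahead on stored transitions, checks the resulting episodes in whatever order the adversary permits, and recycles the checks as unbiased samples. We also prove that any conversion losing only a constant factor must, in some parameter ranges, communicate $\Omega(SAH\log T)$ times, where $S$, $A$ and $H$ are the numbers of states, actions and steps per episode.
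\end{abstract}

\section{Introduction}

In Federated Learning \citep{mcmahan}, many clients train a common model through a server and exchange summaries in place of their data sets. Bandwidth is scarce, clients come and go, and different clients meet different inputs.

Federated Reinforcement Learning (RL) has a further difficulty: the data depend on the decisions. A single agent can react to each episode before it plays the next. Agents who play simultaneously and rarely communicate cannot. One hopes nevertheless for a \emph{linear regret speedup}, meaning that $M$ agents together incur the regret of one agent who plays all their episodes in sequence.

\citet{zheng23} obtained such a speedup for the $Q$-learning algorithms of \citet{jin18}, with adversarial initial states and communication logarithmic in the number of steps. Later papers did so for reference-advantage $Q$-learning \citep{zheng24}, its early-settled variant \citep{zhang25} and UCBVI \citep{labbi}, reaching the minimax rate up to logarithmic factors. Each paper modifies one learner and redoes its analysis. A new single-agent result, such as the logarithm-free rate of \citet{zamir}, therefore has no federated counterpart until the work is repeated, and nothing follows for a learner that performs better than its analysis. This leads to our question:
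\begin{center}
\textit{Can every tabular RL algorithm be federated at low communication cost, with essentially no loss of regret, when participation and initial states are adversarial?}
\end{center}

We show that it can, provided that the adversary does not observe the trajectories. Our contributions are the following.

\begin{itemize}[topsep=0pt,leftmargin=*]
\item \textbf{Algorithmic Design.} FedSpec uses the learner only to obtain policies. It has three components. 1) \emph{Speculative planning.} The learner is fed draft trajectories assembled from stored transitions, which produces many policies in advance. 2) \emph{Out-of-order checking.} Each policy is played when its initial state turns up. If the real episode reaches a poorly sampled part of the MDP, it replaces the draft and the learner is rolled back. 3) \emph{Recycling.} Otherwise the real transitions replace those that the draft consumed.

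\item \textbf{Performance Guarantees.} On every MDP, FedSpec has at most $1+\varepsilon$ times the learner's regret plus $\tilde O(MS^3AH^3/\varepsilon^3)$, and it communicates $\tilde O(MS^5A^2H^3/\varepsilon^3)$ scalars (Theorems~\ref{thm:regret} and~\ref{thm:comm}). Minimax regret is thus preserved together with its leading constant, and the logarithmic factors in the leading terms of Table~\ref{tab} can be removed (Corollary~\ref{cor}). Conversely, a conversion of this generality needs $\Omega(SAH\log T)$ communication times (Theorem~\ref{thm:lower}).

\item \textbf{Technical Novelty.} An arbitrary learner need not tolerate any bias in its input, so it must be shown a run with exactly the right law. The adversary can leave a draft unchecked forever, and recycled episodes are conditioned on having passed a check. We handle the first problem by capping the total failure probability of all unchecked drafts. We handle the second by storing transitions last-in-first-out, so that recycling is the exact inverse of rejection sampling.
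\end{itemize}

\begin{table}[t]
\caption{Comparison of federated algorithms for tabular episodic MDPs}\label{tab}
\centering
\adjustbox{max width=\linewidth}{
\begin{tabular}{cccc}
\toprule
Learner & Algorithm (Reference) & Leading regret term & Communication cost\\
\midrule
$Q$-learning & FedQ-Bernstein \citep{zheng23} & $\tilde O(\sqrt{H^3SAMT})$ & $O(M^2H^4S^2A\log T)$\\
$Q$-learning variants & \citet{zheng24,zhang25} & $\tilde O(\sqrt{H^2SAMT})$ & logarithmic in $T$\\
UCBVI & Fed-UCBVI \citep{labbi} & $\tilde O(\sqrt{H^2SAMT})$ & logarithmic in $T$\\
\midrule
any & FedSpec (\textbf{this work}) & $(1+\varepsilon)\times$ the learner's & $\tilde O(MS^5A^2H^3/\varepsilon^3)$\\
MORE-UCBVI$^*$ & FedSpec (\textbf{this work}) & $O(\sqrt{H^2SAMT})$ & $\tilde O(MS^5A^2H^3)$\\
\bottomrule
\end{tabular}}

\smallskip
{\scriptsize $T$: steps per agent. $\tilde O$ hides logarithmic factors. Our regret bounds are in expectation. $^*$: known rewards and i.i.d.\ initial states.}
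\end{table}

\section{Background and Problem Formulation}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\ind[\cdot]$ for an indicator. Logarithms are natural unless a base is shown.

\subsection{Preliminaries}

\textbf{Tabular Episodic MDP.} An MDP $\Mc$ has $S$ states, $A$ actions and $H$ steps. A \emph{triple} $z=(x,a,h)$ has a deterministic reward in $[0,1]$ and a next-state distribution $P_z$, both unknown. A trajectory visits one triple $z_h$ at each step $h$.

\textbf{Policies and Value Functions.} A policy $\pi$ maps the part of the episode seen so far to a distribution over actions. We write $\Pb^\pi_x$ for the law of its trajectory from the initial state $x$, and $V^\pi(x)$ for its expected total reward. Its gap is $\Delta(\pi,x)=\max_{\pi'}V^{\pi'}(x)-V^\pi(x)\in[0,H]$.

\textbf{Learners.} A learner $\Alg$ maps a list $\Lc$ of past trajectories to a policy $\Alg(\Lc)$. This covers randomized learners. Replacing such a learner by the conditional law of its next action, given all that it has seen and done, changes neither the law of the trajectories nor the expected regret.

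\subsection{The Federated RL Framework}

There are $M$ agents and a server, and time is divided into \emph{slots}. In each slot, a \emph{scheduler} activates some agents and gives each of them an initial state. The active agents then play one episode each, simultaneously, in independent copies of $\Mc$. Messages may be exchanged without latency after the initial states are shown and after the episodes end. All parties share random coins. The communication cost is the number of scalars sent, with a broadcast counted $M$ times. We write $\Reg$ for the sum of the gaps of all episodes played.

The scheduler knows $\Mc$ and the protocol, and it sees the policies played in earlier slots. It does not see trajectories, messages or coins. In particular, the agents may have arbitrary speeds and arbitrary, drifting distributions of initial states. The scheduler always obeys a \emph{budget} $b=(N,(N_x)_x)$: it schedules at most $N$ episodes, of which at most $N_x$ start at $x$. The protocol knows only $N$. If all agents play $J$ episodes, then $N=MJ$ and $T=HJ$.

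Our benchmark $R_\Alg(\Mc,b)$ is the largest expected regret of $\Alg$, playing alone on $\Mc$, against an adversary with budget $b$. Before each episode this adversary sees the earlier trajectories and either chooses the next initial state or stops. For a schedule fixed in advance we may take $N_x$ to be the number of occurrences of $x$, so that the adversary can only reorder the schedule.

\section{Algorithm Design}

\subsection{The FedSpec Algorithm}

Given $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:par}
\iota=\log(22S^2AHN^2),\quad \gamma=\frac\varepsilon4,\quad \eta=\frac{\gamma}{10^4},\quad \theta=\frac{\eta}{12S},\quad \lambda=\Big\lceil\frac{100SH\iota}{\eta}\Big\rceil .
\end{equation}

\textbf{Shared State.} All parties hold identical copies of the following objects, which start empty. The \emph{log} $\Lc$ is the list of trajectories shown to $\Alg$. Each triple $z$ has a \emph{stack} of next states. It also has a count $n(z)$ and an empirical distribution $\hat P_z$, computed from the survey episodes defined below. Put
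\[
\bar n(z)=\max\{n(z),\lambda\},\qquad c(z)=\lambda/\bar n(z).
\]
A triple is \emph{young} if $n(z)\le\lambda$ and \emph{mature} otherwise. The \emph{risk} of a policy is
\[
\psi(\pi,x)=\Eb^\pi_x\Big[1-\prod_{h=1}^H\big(1-c(z_h)\big)\Big].
\]
The estimated risk $\hat\psi(\pi,x)$ is the same expression computed under $\hat P$, where $\hat P_z$ is arbitrary if $n(z)=0$.

\textbf{Jobs.} A job is a request to play one episode. Jobs are numbered in order of creation. Job $i$ has an initial state $x_i$, a policy $\pi_i$, and the set $Y_i$ of triples that were young at its creation. It is either \emph{main} or \emph{spare}. It is \emph{pending} until it has been executed or cancelled. Jobs wait in one queue per initial state.

\textbf{Drafting.} A \emph{trial} for job $i$ simulates $\pi_i$ from $x_i$. At a triple $z\notin Y_i$ it pops the next state from the stack of $z$. At a triple in $Y_i$ it stops without popping and is called a \emph{reject}. To draft the job, we repeat trials until one completes all $H$ steps. That trajectory is the \emph{draft}.

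\textbf{Speculative Planning.} A new \emph{round} begins when an active agent finds the queue of its initial state $x$ empty. After aggregation (described below), all parties run Algorithm~\ref{alg:plan} with shared coins. It fills the queue with a possibly empty \emph{block} of jobs, and it creates one \emph{direct} job, which that agent executes at once.

\textbf{Local Execution.} An agent executes job $i$ by playing $\pi_i$. What happens to the trajectory depends on the job.
\begin{itemize}[topsep=0pt,leftmargin=*]
\item A \textbf{spare job} becomes a \emph{survey} or a \emph{stock} job by a fair coin. A survey trajectory is used for $n$, $\hat P$ and the rewards. A stock trajectory is kept as a \emph{parcel}.
\item The trajectory of a \textbf{direct main job} is broadcast and appended to $\Lc$.
\item A \textbf{drafted job} \emph{exits} if its real trajectory visits $Y_i$. The agent then sends the trajectory to the server. Otherwise it keeps a parcel consisting of the rejects of the job followed by the real trajectory.
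\end{itemize}

\textbf{Event-Triggered Rollback.} If some jobs exit in a slot, let $i$ be the one created first. The server broadcasts its real trajectory, which replaces its draft in $\Lc$. All later entries of $\Lc$ are erased, and all pending jobs created after $i$ are cancelled. Stacks, parcels and survey data are left as they are.

\textbf{Server-side Aggregation.} This has two steps. First, the agents upload the transition counts and rewards of their new surveys, and the server broadcasts the totals. Second, the new parcels are pushed in order of job number. To push a parcel, we go through its transitions \emph{from last to first} and put each next state on top of the stack of its triple. For each mature $z$, the top $\lfloor n(z)/4\rfloor$ entries are then shuffled uniformly.

The second step needs little communication. For a young triple, the new entries are uploaded with their job numbers and broadcast. For a mature triple, only the number of new entries equal to each state is uploaded, summed and broadcast. This determines the entries to be shuffled, as long as
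\begin{equation}\label{eq:shuffle}
\text{number of new entries}\ \le\ \lfloor n(z)/4\rfloor\ \le\ \text{size of the stack}.
\end{equation}
If \eqref{eq:shuffle} fails, or if a trial meets an empty stack, the protocol \emph{halts} and all agents play a fixed policy from then on.

\begin{algorithm}[ht]
\caption{FedSpec (one slot)}\label{alg:slot}
\begin{algorithmic}[1]
\STATE Each active agent takes a job from the queue of its initial state, if one is left (Appendix~\ref{app:comm}).
\IF{some active agent has no job}
\STATE Let $m$ be the first such agent and $x$ its initial state.
\STATE Aggregate, run $\textsc{Plan}(x)$, and give the direct job to $m$.
\ENDIF
\STATE The agents execute their jobs. Active agents without a job \emph{idle}: they play a fixed policy and discard the trajectory.
\STATE Append the trajectory of the direct job to $\Lc$, if there is such a job and it is main.
\STATE If some drafted job exited, roll back.
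\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Plan}(x)$}\label{alg:plan}
\begin{algorithmic}[1]
\STATE $s\gets0$.
\LOOP
\STATE $\pi\gets\Alg(\Lc)$ and $s\gets s+\hat\psi(\pi,x)$.
\STATE Create a job for $(x,\pi)$. Make it spare with probability $\gamma$ and main otherwise.
\STATE If $s>\theta$, return this job as the direct job.
\STATE Put the job in the queue of $x$. If it is main, draft it and append the draft to $\Lc$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Intuition behind the Algorithm Design}

\textbf{Stored Samples in Bandits.} A bandit learner can be fed from one buffer per arm, since an empty buffer is refilled by pulling its arm \citep{joulani}. In an MDP this fails. A simulated episode may reach a very rare state and ask for an action that no agent has tried there.

\textbf{Checking a Draft.} We guess that this does not happen and let a real episode test the guess. Let $q$ be the probability of an exit. Keeping the real trajectory if it exits, and the draft if it does not, gives the law
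\begin{equation}\label{eq:mix}
q\,\Pb^\pi_x(\,\cdot\mid\text{exit})+(1-q)\,\Pb^\pi_x(\,\cdot\mid\text{no exit})=\Pb^\pi_x .
\end{equation}

\textbf{Major Challenge under Adversarial Initial States.} The scheduler controls the order of the checks. It can withhold a state $x$ while the log grows far beyond an unchecked draft for $x$. A single exit can then erase nearly all the work done so far, and the erased regret must be paid again. A bound on the number of rollbacks is therefore not enough. We bound instead the total exit probability of the pending jobs by $\eta$ at all times. Each new job then survives with probability at least $1-\eta$, however deep the rollbacks are.

\textbf{Recycling.} Spending one real episode to supply a draft and another to check it would double the regret. So we reuse the check. Its trajectory is biased, because it is conditioned not to exit. Together with the rejects of the same job, however, it has exactly the law of what drafting removed from the stacks. Pushing both back in reverse order undoes the drafting in distribution. Spare jobs are needed only to cover fluctuations and cancellations.

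\section{Performance Guarantees}

Let
\[
K_0=\frac{54\,SAH\lambda(1+\log N)}{\gamma\theta}=O\Big(\frac{S^3AH^2\iota^2}{\varepsilon^3}\Big).
\]

\begin{theorem}[Regret Upper Bound for FedSpec]\label{thm:regret}
For every learner $\Alg$, every $\varepsilon\in(0,1]$, every MDP $\Mc$ and every scheduler with budget $b$, FedSpec satisfies
\[
\Eb[\Reg]\le(1+\varepsilon)\,R_\Alg(\Mc,b)+H(M-1)K_0+H .
\]
\end{theorem}

The bound holds for each MDP separately, and its additive term does not depend on the transitions or rewards. It therefore transfers gap-dependent, variance-dependent and structure-dependent guarantees as well as minimax ones. The proof uses only that $0\le\Delta\le H$, so it applies to any other per-episode loss with this range.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:regret}]
\textbf{Step 1} shows that, given everything that influences the policies, the stacks consist of independent samples (Lemma~\ref{lem:inv}). \textbf{Step 2} shows that they do not run out (Lemma~\ref{lem:good}). \textbf{Step 3} calls a job \emph{clean} if no job pending at its creation would exit when executed. The clean main jobs form an exact run of $\Alg$ against an adversary with budget $b$ (Lemma~\ref{lem:run}). Each job is clean and main with probability at least $(1-\eta)(1-\gamma)$, whatever its gap. The full proof is in Appendix~\ref{app:regret}.
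\end{proof}

\begin{theorem}[Communication Cost]\label{thm:comm}
In the setting of Theorem~\ref{thm:regret}, with probability at least $1-1/N$, FedSpec does not halt, has at most $K_0$ rounds, and communicates $O\big(MK_0(S^2AH+\iota^2)\big)$ scalars.
\end{theorem}

The cost is linear in $M$, and it needs no assumption on the relative speeds of the agents.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:comm}]
The jobs of a round have total estimated risk above $\theta$. Since $c(z)$ decays like the reciprocal of the number of visits to $z$, each triple contributes only $O(\lambda\iota/\gamma)$ to the total risk of all jobs. This bounds the number of rounds. Appendix~\ref{app:comm} counts the messages.
\end{proof}

\begin{corollary}\label{cor}
Suppose that all agents play $J$ episodes and $N=MJ\ge3$.
\begin{itemize}[topsep=0pt]
\item[(a)] Take any class of MDPs with given $S,A,H$ and a fixed initial state, and let $R^\star(N)$ be its single-agent minimax expected regret. Every protocol has worst-case expected regret at least $R^\star(N)$. Some protocol achieves $(1+1/\log N)R^\star(N)+\tilde O(MS^3AH^3)$.
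\item[(b)] Suppose that rewards are known and initial states are i.i.d. Some protocol has expected regret $O(\sqrt{H^2SAMT})+\tilde O(MS^3AH^3)$.
\end{itemize}
Both protocols communicate $\tilde O(MS^5A^2H^3)$ scalars with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
(a) One agent can simulate any protocol in $N$ episodes. For the upper bound, take $\varepsilon=1/\log N$ and a learner within $1$ of $R^\star(N)$. (b) In this setting, MORE-UCBVI has expected regret $O(\sqrt{H^3SAN}+H^3S^2A\log^2N)$ over $N$ episodes \citep{zamir}. Regard the draw of the initial state as an extra first transition from a fixed state, and take $\varepsilon=1$.
\end{proof}

\section{A Lower Bound on Communication}

Near-minimax regret can be reached with $O(H+\log\log N)$ batches \citep{zhang22}. Matching an arbitrary learner takes much more interaction. A \emph{communication time} is a gap between consecutive slots in which some message, of any length, is sent.

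\begin{theorem}[Communication Lower Bound]\label{thm:lower}
For every $C\ge1$ there is $c>0$ such that the following holds. Let all $M$ agents play $J$ episodes from a fixed initial state, let $N=MJ$, and suppose that
\[
A\ge2,\qquad S\ge c^{-1}\log N,\qquad H\ge4\log_2S,\qquad c^{-1}SAH\le M\le N^{3/4}.
\]
There is a learner $\Alg$ such that every protocol with $\Eb[\Reg]\le C\,R_\Alg(\Mc,b)+N^{1/4}$ for all $\Mc$ has, on some MDP, at least $c\,SAH\log N$ communication times in expectation.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides the best action at the end of a chain of $\Omega(SAH)$ pointers, and does so at $\Omega(\log N)$ time scales.

\section{Conclusion}

In tabular episodic MDPs, every learner admits a linear regret speedup with polylogarithmic communication, up to a factor $1+\varepsilon$ and a lower-order term, under adversarial participation and initial states. The result has limits. FedSpec is not model-free, it shares a polylogarithmic number of raw trajectories, and each agent repeats the computation of the learner. Its dependence on $S$ and $A$ is worse than that of specialized algorithms and does not match Theorem~\ref{thm:lower}. Unlike \citet{zheng23}, we let agents communicate after seeing their initial states, and we hide the trajectories from the scheduler. Whether the latter restriction can be removed remains open.

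\newpage
\appendix

\section{Related Works}

\textbf{Federated RL and bandits.} Besides the papers in Table~\ref{tab}, \citet{liang} federate an algorithm for linear MDPs, and \citet{wang} obtain near-minimax bandit regret with a number of scalars independent of $T$. \citet{salgia} prove communication lower bounds for a class of $Q$-learning schemes with a generative model. From \citet{zheng23} we take event-triggered communication and the principle that the order of samples within a round need not be sent. Our shuffle plays the role of their equal weights.

\textbf{Reductions and exact simulation.} Feeding a learner from stored samples appears in \citet{joulani} for delayed bandits and in \citet{mandel} for offline evaluation of RL algorithms. For delayed RL, \citet{howson} treat optimistic model-based learners, \citet{yang} treat learners that are already batched, and the reduction discussed by \citet{lancewicki} loses a factor that grows with the delay. \citet{zhang26} reduce the computational cost of simulating batched learners.

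\textbf{Sources of the techniques.} Rollback comes from parallel discrete-event simulation \citep{jefferson}, and checking drafts without changing a distribution is the idea of speculative decoding \citep{leviathan}. Stacks of transitions appear in \citet{wilson}. Returning randomness to a stack by running a sampler backwards is the idea of bits-back coding \citep{townsend}. Young and mature triples follow \citet{kearns}, and the $(1+1/H)$ comparison in Lemma~\ref{lem:risk} follows \citet{azar}. Our distribution of jobs adapts the halving method for distributed counting \citep{cormode}. The lower bound combines pointer chasing \citep{nisan} with the tree of \citet{domingues}.

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conc}
Let $X_i\in[0,1]$ be an adapted sequence with conditional means $\mu_i$, and let $\delta\in(0,1]$. With probability at least $1-2e^{-\iota}$, for all $t$,
\[
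\Big|\sum_{i\le t}(X_i-\mu_i)\Big|\le\delta\sum_{i\le t}\mu_i+\frac\iota\delta .
\]
\end{lemma}
\begin{proof}
Since $e^{\pm\delta X}\le1\pm\delta X+\delta^2X$, both processes $\exp(\pm\delta\sum(X_i-\mu_i)-\delta^2\sum\mu_i)$ are supermartingales. Apply Ville's maximal inequality.
\end{proof}

Call a family of infinite stacks \emph{fresh} if all entries are independent and those in the stack of $z$ have law $P_z$. A \emph{reader} pops entries one at a time. It chooses the next stack, or stops, using the entries it has read and independent coins, and it stops almost surely. Its \emph{record} lists its choices and the entries read.

\begin{lemma}\label{lem:stack}
(a) On fresh stacks, the record of a reader has the same law as if each entry were sampled when requested. The remaining stacks are fresh and independent of the record. (b) Take a record with this law and independent fresh stacks. Pushing its entries from last to first gives fresh stacks.
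\end{lemma}
\begin{proof}
Popping one entry from fresh stacks gives a sample of the right law and independent fresh stacks. Induction on the number of pops proves (a). The pair in (b) thus has the same law as the pair (record, remaining stacks) in (a). For that pair, the pushes restore the original stacks, which are fresh.
\end{proof}

Call the survey data \emph{accurate} if
\begin{equation}\label{eq:acc}
|\hat P_z(x')-P_z(x')|\le\frac{P_z(x')}{2H}+\frac{2H\iota}{n(z)}\qquad\text{for all $x'$ and all $z$ with }n(z)\ge1 .
\end{equation}

\begin{lemma}\label{lem:risk}
Under \eqref{eq:acc}, $\psi(\pi,x)\le6\hat\psi(\pi,x)$ and $\hat\psi(\pi,x)\le6\psi(\pi,x)$ for all $\pi$ and $x$.
\end{lemma}
\begin{proof}
By \eqref{eq:acc}, each of $P_z(x')$ and $\hat P_z(x')$ is at most $1+1/H$ times the other plus $4H\iota/n(z)$. As $\lambda\ge4SH\iota$, every function $w$ from states to $[0,1]$ satisfies
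\[
P_zw\le(1+1/H)\hat P_zw+c(z),
\]
and likewise with $P$ and $\hat P$ exchanged. For young $z$ this is trivial, since $c(z)=1$.

Let $W_h$ be the conditional expectation of $1-\prod_{h'\ge h}(1-c(z_{h'}))$ given the trajectory up to the state at step $h$, and let $\hat W_h$ be its analogue under $\hat P$. Averaging over the action at step $h$,
\[
W_h=\Eb_a\big[c(z_h)+(1-c(z_h))P_{z_h}W_{h+1}\big]\le\Eb_a\big[2c(z_h)+(1+1/H)(1-c(z_h))\hat P_{z_h}W_{h+1}\big].
\]
Since $W_H=\hat W_H$, backward induction gives $W_h\le2(1+1/H)^{H-h}\hat W_h\le6\hat W_h$. The other inequality is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{An Idealized Process}

We analyze an \emph{ideal process}. It starts with fresh infinite stacks in place of empty ones, pushes the parcels in their true order before shuffling, and never halts. It is stopped if the first step of an aggregation produces inaccurate survey data. The \emph{height} of a stack is the number of pushes minus the number of pops.

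We couple it with FedSpec so that the two agree until the ideal process is stopped, a height becomes negative, or \eqref{eq:shuffle} fails with height in place of size. This is possible because a uniform shuffle depends only on the multiset of the shuffled entries. All lemmas below concern the ideal process.

For job $i$, let $\psi_i$ be its risk at creation, $d_i(z)$ the probability that $\pi_i$ visits $z$ from $x_i$, and $q_i$ the probability that it visits $Y_i$.

\begin{lemma}\label{lem:pend}
At all times and for all $z$,
\[
\sum_{i\text{ pending and drafted}}q_i\le\eta,\qquad\qquad\sum_{i\text{ pending}}d_i(z)\le\frac{2\bar n(z)}{\lambda}.
\]
\end{lemma}
\begin{proof}
Each queue holds jobs of a single block. When a queue is refilled, jobs of its previous block can remain pending only until the end of that slot. So the pending jobs consist of at most one direct job and jobs from at most $S+1\le2S$ blocks. By Lemma~\ref{lem:risk}, the latter have total risk at most $2S\cdot6\theta=\eta$. Young triples have $c=1$, so $q_i\le\psi_i$. Since $c(z)$ never increases, $d_i(z)\lambda/\bar n(z)\le\psi_i$. The second sum is therefore at most $1+\eta\bar n(z)/\lambda$.
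\end{proof}

The same argument gives $q_i\le\eta$ for a job about to be drafted, so drafting ends almost surely.

Split the process into elementary steps: a choice of the scheduler, a coin that sets the type of a job, the whole drafting of one job, the execution of one job, the push of one parcel, and one shuffle. Let $\Gc$ be the filtration that records
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item the randomness of the scheduler and the types of the jobs,
\item the drafts, the survey trajectories and the direct main trajectories,
\item for each executed drafted job, whether it exited and, if so, its trajectory.
\end{itemize}
The log, the counts, the queues, the policies and the choice of the next step are all determined by $\Gc$. This is where we use that the scheduler does not see trajectories.

\begin{lemma}\label{lem:inv}
After every step, the following objects are mutually independent given $\Gc$, with these conditional laws.
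\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(a)] The stacks are fresh.
\item[(b)] For a drafted job $i$, the list of rejects, if not yet pushed, has the law of the rejects that precede the first complete trial in a sequence of independent trials.
\item[(c)] For an executed job $i$ with a parcel not yet pushed, the real trajectory has law $\Pb^{\pi_i}_{x_i}$ if $i$ is a stock job, and $\Pb^{\pi_i}_{x_i}(\,\cdot\mid\text{no exit})$ if $i$ is drafted.
\end{itemize}
Moreover, given $\Gc$ just before job $i$ is drafted, its draft has law $\Pb^{\pi_i}_{x_i}(\,\cdot\mid\text{no exit})$.
\end{lemma}
\begin{proof}
We use induction on the steps, conditioning on $\Gc$ before the step. Scheduler choices, type coins, surveys and direct main episodes are independent of the listed objects.

Drafting is a reader. By Lemma~\ref{lem:stack}(a), its trials are independent and leave independent fresh stacks. In rejection sampling, the accepted sample has the conditioned law and is independent of the rejected ones. So adding the draft to $\Gc$ preserves (a) and gives (b).

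An execution draws an independent trajectory. For a stock job, $\Gc$ learns nothing about it. For a drafted job without an exit, $\Gc$ learns only that there was no exit. This gives (c).

By (b) and (c), a parcel has the law of the record of a reader. For a drafted job, that reader is the drafting of the job. For a stock job, it is the simulation of one whole episode. The parcel is independent of the stacks and of the other objects, so by Lemma~\ref{lem:stack}(b) its push leaves fresh stacks independent of those objects.

Finally, a shuffle permutes a number of top entries that is determined by $\Gc$, using independent coins. This preserves freshness.
\end{proof}

\subsection{Bounds on the Stacks and the Number of Rounds}

Let $\nu(z)$ be the sum of $d_i(z)$ over the jobs created so far, and let $K$ be the total number of rounds.

\begin{lemma}\label{lem:good}
With probability at least $1-1/N$, the process is not stopped, at most $K+\iota$ jobs exit, and the following hold for every $z$ just after the planning of every round.
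\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(a)] $\nu(z)\le9\bar n(z)/\gamma$.
\item[(b)] If $z$ is young, its stack has had no pops and at most $4\lambda$ pushes.
\item[(c)] If $z$ is mature, its height is at least $n(z)/4$, and at most $\lfloor n(z)/4\rfloor$ entries were pushed on it in this round.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:conc} with $\delta=1/(2H)$, applied to the survey transitions for each pair $(z,x')$, gives \eqref{eq:acc} at all times. With $\delta=1$ it bounds the number of exits by $2\sum_{\text{drafted}}q_i+\iota\le12\theta K+\iota\le K+\iota$.

Now fix $z$ and drop it from the notation. By \eqref{eq:par}, $\iota\le\eta\lambda/100\le\eta\bar n/100$. Consider the moment just after a planning. All surveys executed so far have been counted, and all parcels have been pushed. Call a job \emph{open} if it is pending, was cancelled, or exited. Let $u$ be the sum of $d_i$ over open jobs, $\nu_s$ the sum over executed spare jobs, and $\sigma$ the number of stock trajectories that visited $z$.

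\textbf{Step 1: spare jobs.} Apply Lemma~\ref{lem:conc} with $\delta=1/2$ to $d_i\ind[i\text{ is spare}]$ in order of creation, and to the survey visits and the stock visits in order of execution. We get
\[
\gamma\nu/2-2\iota\le\nu_s+u,\qquad n,\sigma\in[\,\nu_s/4-2\iota,\ 3\nu_s/4+2\iota\,].
\]
Hence
\begin{equation}\label{eq:spare}
\gamma\nu/2\le4n+10\iota+u,\qquad n/3-3\iota\le\sigma\le3n+8\iota .
\end{equation}

\textbf{Step 2: open jobs.} For an executed drafted job $i$, let $w_i$ be the sum of $d_j$ over the jobs $j\ge i$ that were pending when the episodes of its slot began. The cancelled and exited jobs contribute at most $\sum_iw_i\ind[i\text{ exits}]$ to $u$. If $j$ is counted in $w_i$, then $i$ was pending just after the creation of $j$. So Lemma~\ref{lem:pend} gives
\[
\sum_iq_iw_i\le\eta\sum_jd_j=\eta\nu .
\]
It also gives $w_i\le2v/\lambda$ whenever $\bar n\le v$ in the slot of $i$. For each of the at most $N$ possible values $v$ of $\bar n$, apply Lemma~\ref{lem:conc} with $\delta=1$ to the variables $(\lambda/2v)\,w_i\ind[i\text{ exits}]$, in order of execution, for as long as $\bar n\le v$. Take $v$ to be the current $\bar n$ and add the pending jobs:
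\[
u\le2\eta\nu+\frac{2\iota\bar n}{\lambda}+\frac{2\bar n}{\lambda}\le2\eta\nu+\frac{\eta\bar n}{25}.
\]
With \eqref{eq:spare}, this yields $(\gamma/2-2\eta)\nu\le(4+\eta)\bar n$. Since $\eta=\gamma/10^4$, we obtain (a) and
\begin{equation}\label{eq:open}
\eta\nu\le9\bar n/10^4,\qquad u\le\bar n/500 .
\end{equation}
A triple that is young now belongs to every $Y_i$ so far. Its stack has therefore had no pops, and only stock jobs have pushed on it. So (b) follows from \eqref{eq:spare}. From now on $z$ is mature, and $\bar n=n$.

\textbf{Step 3: drafts and their replacements.} For a drafted job let $a_i=\Pb^{\pi_i}_{x_i}(\text{visit }z\mid\text{no exit})\le2d_i$. Apply Lemma~\ref{lem:conc} twice with $\delta=\eta$. By Lemma~\ref{lem:inv}, in the filtration $\Gc$, the drafts have popped at most $(1+\eta)\sum_{\text{drafted}}a_i+\iota/\eta$ entries. In order of execution, revealing the exit indicator before the trajectory, the real trajectories of drafted jobs have pushed at least $(1-\eta)\sum_{\text{drafted, not open}}a_i-\iota/\eta$ entries. By \eqref{eq:open}, the difference is at most
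\[
2u+4\eta\nu+2\iota/\eta\le0.03\,n .
\]

\textbf{Step 4: rejects.} Let $B_i$ be the number of entries of $z$ in the rejects of job $i$. A trial is a reject that pops $z$ with some probability $r\le\min\{d_i,q_i\}$, and it is complete with probability $1-q_i\ge1/2$. So $\Pb(B_i\ge k)\le(2r)^k$. As $r\le\eta$,
\[
\Eb e^{B_i}\le1+\frac{2(e-1)r}{1-2er}\le e^{4d_i}.
\]
The rejects of jobs that are not open have been pushed back. Those of open jobs are independent given $\Gc$, by Lemma~\ref{lem:inv}. By Markov's inequality they contain at most $4u+\iota\le0.01\,n$ entries, except with probability $e^{-\iota}$. The height is then at least $\sigma-0.04\,n\ge n/4$.

\textbf{Step 5: new entries.} Condition on $\Gc$ just before the pushes of this round. The parcels come from jobs that were pending after the previous planning, so their $d_i$ sum to at most $2n/\lambda$. By Lemma~\ref{lem:inv} they are independent. If the parcel of $i$ has $U_i$ entries of $z$, then $\Eb e^{U_i}\le e^{4d_i}\big(1+2(e-1)d_i\big)\le e^{8d_i}$. Hence at most $16n/\lambda+\iota\le\lfloor n/4\rfloor$ entries are pushed, except with probability $e^{-\iota}$. This completes (c).

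There are at most $N$ rounds, so we have used at most $S^2AH+1+SAH(3N+5)\le11S^2AHN$ events. Each fails with probability at most $2e^{-\iota}$, for a total of at most $1/N$.
\end{proof}

Call the event of Lemma~\ref{lem:good} \emph{good}. Planning only pops, so on this event \eqref{eq:shuffle} always holds and no height becomes negative. FedSpec then agrees with the ideal process throughout.

\begin{lemma}\label{lem:rounds}
On the good event, $K\le K_0$.
\end{lemma}
\begin{proof}
The block and the direct job of a round have total estimated risk above $\theta$. Let $c_i(z)$ and $\nu_i(z)$ be the values of $c(z)$ and $\nu(z)$ just after job $i$ is created. By Lemma~\ref{lem:risk},
\[
K\theta\le6\sum_i\psi_i\le6\sum_z\sum_id_i(z)c_i(z).
\]
Put $\beta=9\lambda/\gamma$. Lemma~\ref{lem:good}(a) gives $c_i(z)\le\min\{1,\beta/\nu_i(z)\}$ and $\nu_i(z)\le\beta N$. The inner sum is therefore at most $\int_0^{\beta N}\min\{1,\beta/t\}\,dt=\beta(1+\log N)$.
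\end{proof}

\subsection{Extracting a Run of the Learner}

We may sample the real trajectory of each main job when the job is created, and leave it unused until the job is executed. Call a drafted job \emph{bad} if this trajectory exits. Call a job \emph{clean} if no earlier bad job is pending at its creation. The \emph{outcome} $F_i$ of a main job is its real trajectory if the job is direct or bad, and its draft otherwise. Let $j_1<j_2<\cdots$ be the clean main jobs.

\begin{lemma}\label{lem:run}
The sequence $F_{j_1},F_{j_2},\dots$ has the law of a run of $\Alg$ against an adversary with budget $b$, and the policies of this run are $\pi_{j_1},\pi_{j_2},\dots$.
\end{lemma}
\begin{proof}
\textbf{The policies.} We claim that the log equals $(F_{j_1},\dots,F_{j_{t-1}})$ when $j_t$ is created. There are three things to check.

First, the entry of a job is erased only by the exit of an earlier job that was pending at its creation. So entries of clean jobs are never erased.

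Second, let $j<j_t$ be a main job that is not clean, and let $i<j$ be a bad job pending at its creation. Since $j_t$ is clean, $i$ has since been executed or cancelled. In both cases there was a rollback to $i$ or to an earlier job, and it erased the entry of $j$.

Third, the entry of a clean main job $j<j_t$ is $F_j$. This is clear unless $j$ is bad. A bad $j$ is no longer pending and, being clean, was not cancelled. So it was executed. No earlier job exited in that slot, again because $j$ is clean, so its draft was replaced.

This proves the claim, and hence $\pi_{j_t}=\Alg(F_{j_1},\dots,F_{j_{t-1}})$.

\textbf{The trajectories.} Enlarge $\Gc$ to a filtration $\Fc$ that also records, for each drafted job created so far, whether it is bad and, if so, its real trajectory. The added information concerns only unused trajectories. Given $\Gc$, these are independent of the stacks, so the last assertion of Lemma~\ref{lem:inv} holds for $\Fc$ too.

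Condition on $\Fc$ at the moment when job $j$ has been made main, before its draft and its real trajectory are sampled. The event $\{j_t=j\}$, the state $x_j$ and all earlier outcomes are then determined. The outcome $F_j$ has law $\Pb^{\pi_j}_{x_j}$. This is immediate for a direct job and follows from \eqref{eq:mix} for a drafted one. Summing over $j$, we find that $F_{j_t}$ has the correct law given $F_{j_1},\dots,F_{j_{t-1}}$ and $x_{j_t}$.

Now take the adversary that stops or chooses $x_{j_t}$ according to the conditional law of this choice given $F_{j_1},\dots,F_{j_{t-1}}$. By the chain rule, its run with $\Alg$ has the law of our sequence.

\textbf{The budget.} Let $n_x=\sum_an(x,a,1)$ be the number of counted surveys from $x$. Every job for $x$ has estimated risk at least $\lambda/\max\{n_x,\lambda\}$, and $\theta<1$. So a block for $x$ has at most $n_x$ jobs. A clean main job for $x$ is never cancelled, so it is either handed to an agent or left in the queue at the end. Those left in the queue are no more numerous than the surveys from $x$. Hence there are at most as many clean main jobs for $x$ as scheduled episodes from $x$.
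\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\Delta_j=\Delta(\pi_j,x_j)$, and condition on $\Gc$ just before the type of job $j$ is drawn. Then $\Delta_j$ is determined, and the real trajectories of the pending jobs are unused. By Lemma~\ref{lem:pend}, job $j$ is clean with probability at least $1-\eta$. Independently, it is main with probability $1-\gamma$. With Lemma~\ref{lem:run},
\[
(1-\eta)(1-\gamma)\,\Eb\sum_j\Delta_j\le\Eb\sum_t\Delta_{j_t}\le R_\Alg(\Mc,b).
\]
Moreover, $(1-\eta)(1-\gamma)\ge1-\varepsilon/2\ge1/(1+\varepsilon)$.

On the good event, every episode of FedSpec either executes a job of the ideal process or is idle. Agents idle only in a slot that begins a round, so there are at most $(M-1)K_0$ idle episodes. Off the good event the regret is at most $HN$, which contributes at most $H$ to the expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

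We work on the good event, where FedSpec does not halt and $K\le K_0$.

\textbf{Handing out jobs.} All parties know the contents of all jobs, so only job numbers are sent. Each block is handed out in phases. Suppose that the server holds $r\ge1$ of its jobs at the start of a phase. An active agent that needs a job of this block and holds none asks the server. It receives the next $\lceil r/(2M)\rceil$ jobs, or all that remain, and uses one at once. Requests within a slot are served in order of agent index, and agents use their jobs in increasing order.

When a request finds the server without jobs, the server recalls all unused jobs of the block. Each agent holds fewer than $r/(2M)$, so fewer than $r/2$ return and the next phase begins. If none returns, the queue is empty. This procedure depends only on the schedule, the blocks and the rollbacks, as Appendix~\ref{app:regret} requires.

There are at most $1+\log_2N$ phases, each with at most $2M$ served requests and one recall. Sets of jobs are sent as unions of intervals. A served request splits at most one interval, while use and cancellation split none. So there are $O(M\iota)$ intervals, and each travels at most twice per phase. A block thus costs $O(M\iota^2)$ scalars. Requests to an empty queue occur only in slots that begin a round, and cost $O(MK)$ in total.

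\textbf{Aggregation.} Counts and rewards cost $O(MS^2AH)$ scalars per round. By Lemma~\ref{lem:good}(b), the entries of young triples cost $O(MSAH\lambda)=O(MK_0)$ in total.

\textbf{Trajectories.} There are at most $K$ direct jobs and $K+\iota$ exits, and each costs $O(MH)$ scalars.

The sum of these costs is $O\big(MK_0(S^2AH+\iota^2)\big)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Instances and the Learner}

Set
\begin{gather*}
\kappa=20(2C+1),\qquad D=\lceil320\kappa\rceil,\qquad \ell=\Big\lfloor\frac{SAH}{16D}\Big\rfloor,\qquad L=\Big\lfloor\log_D\frac{N^{1/4}}2\Big\rfloor,\\
R=\Big\lfloor\frac{\ell}{40(1+\log_2D)}\Big\rfloor,\qquad \xi=\frac1{40\sqrt N},\qquad t_s=D^s\Big\lceil\frac{N^{3/4}}M\Big\rceil,\qquad p_s=\frac{\kappa\ell}{Mt_s}.
\end{gather*}
If $c$ is small enough, the hypotheses give $t_L\le J$, $M\ge20\kappa^2\ell$, $\sum_{s=1}^Lp_s\le1$, $5+3DL\le S/2$ and $0.7RL\ge c\,SAH\log N$.

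The first action leads to a winning or a losing state. The winning state pays reward $1$, and all other rewards are $0$. In a \emph{null} instance, every action wins with probability $1/2$. In an instance \emph{with best action} $y\in\{1,2\}$, action $y$ wins with probability $1/2+\xi$ instead.

Both states lead to a waiting state. There the agent can stay, or enter a deterministic binary tree with $2^k\in(S/8,S/4]$ leaves. It can reach any leaf at any step $h\in[k+4,H-1]$ and take any action there. This gives at least $SAH/16$ triples, of which an episode visits at most one. We name $\ell D$ of them as \emph{nodes} $(i,d)\in[\ell]\times[D]$ and call $i$ the \emph{link} of the node. The other leaf triples lead to a sink.

Each \emph{scale} $s\in[L]$ has a table. It consists of permutations $f_1,\dots,f_\ell$ of $[D]$ and shares $g_{i,d}\in\mathbb Z_3$. The \emph{true} nodes of the scale are $(i,d_i)$, where $d_1=1$ and $d_{i+1}=f_i(d_i)$. Its \emph{label} is $y_s=\sum_ig_{i,d_i}\in\mathbb Z_3$.

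Each episode draws an independent variable $\omega$, equal to $s$ with probability $p_s$ and to $0$ otherwise. If $\omega=s\ge1$, a visit to $(i,d)$ leads to an absorbing state that encodes $(s,f_i(d),g_{i,d})$, read from the table of scale $s$. We call this an \emph{answer}. If $\omega=0$, the visit leads to the sink. The construction uses at most $S$ states.

The learner $\Alg$ treats the scales in increasing order. At scale $s$ it follows the true nodes, visiting each until it gets an answer of that scale. Once it finds a nonzero label, it plays this label as its first action forever. Suppose that $y_s$ is the first nonzero label and is the best action. The expected regret of $\Alg$ is then at most $\xi\sum_{s'\le s}\ell/p_{s'}\le2\xi\ell/p_s$. Since $\xi\ell/p_s=\xi Mt_s/\kappa\ge N^{1/4}$, the protocol satisfies
\begin{equation}\label{eq:comp}
\Eb[\Reg]\le(2C+1)\,\xi\ell/p_s=\xi Mt_s/20
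\end{equation}
on every such instance.

\subsection{Every Scale Must Be Decoded}

Let $\Pb_0$ be the law of the run on a null instance with uniformly random tables, conditioned on all labels being $0$. Fix $s$, and let $\Pb_s$ be the same law without the condition on $y_s$. Thus $\Pb_0=\Pb_s(\,\cdot\mid y_s=0)$.

A \emph{query} is an episode in the first $t_s$ slots with $\omega=s$. Let $\tau$ be the first slot by which all true nodes of scale $s$ have been visited in queries, with $\tau=\infty$ if there is none. Stop the run just before the answers of slot $\tau$, or after slot $t_s$ if $\tau=\infty$. Some true share has then not been revealed, and it is still uniform. So under $\Pb_s$ the stopped run is independent of $y_s$.

Given $y_s\ne0$, the expected number of episodes in the first $t_s$ slots whose first action differs from $y_s$ is therefore at least $Mt_s\,\Pb_s(\tau=\infty)/2$. Now make $y_s$ the best action. The Kullback--Leibler divergence between the two laws of the run is at most $4N\xi^2$, so their total variation distance is at most $1/20$. The regret, averaged over these instances, is thus at least $\xi Mt_s\big(\Pb_s(\tau=\infty)/2-1/20\big)$. By \eqref{eq:comp},
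\begin{equation}\label{eq:decode}
\Pb_s(\tau=\infty)\le1/5 .
\end{equation}

\subsection{Decoding Takes Many Communication Times}

Let $Q$ be the number of queries and $Q_0$ the number in the first $t_{s-1}$ slots. Call a query a \emph{repeat} if its agent has made an earlier query, and let $Q_1$ count the repeats. Then
\begin{equation}\label{eq:Q}
\Eb Q=\kappa\ell,\qquad\Eb Q_0=\frac{\kappa\ell}D\le\frac\ell{40},\qquad\Eb Q_1\le\frac{M(t_sp_s)^2}2\le\frac\ell{40}.
\end{equation}
Under $\Pb_s$, fix all coins, all variables $\omega$, all wins and losses, and the other tables. The run is then a function of the answers to the queries.

Cut the slots $t_{s-1}+1,\dots,t_s$ into \emph{segments} at the communication times. Call a link \emph{heavy} once more than $D/2$ of its nodes have been queried. At most $2Q/D$ links ever become heavy. At the start of a segment, reveal all answers so far and all table entries of heavy links, and condition on this information. The permutations remain independent and uniform subject to the revealed values.

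Let $\phi$ be the first link whose true node is unrevealed, if there is one, and let $v_0$ be that node. Take unrevealed nodes $v_1,\dots,v_u$ in links $\phi<i_1<\dots<i_u$. We claim that
\begin{equation}\label{eq:luck}
\Pb_s(v_1,\dots,v_u\text{ are all true})\le(2/D)^u .
\end{equation}
Indeed, for each $r<u$ the pointers must lead from $v_r$ to $v_{r+1}$. These events involve disjoint sets of permutations, so they are independent. Given the other permutations, the $r$-th event prescribes the pointer of $v_r$. That pointer is uniform on at least $D/2$ values, because $v_r$ is unrevealed and so its link is not heavy. This proves \eqref{eq:luck}.

List the future queries that are not repeats, in time order. If the segment lasts until such a query, its agent has received no message and no answer of scale $s$ since the segment began. So the node that it would visit is already determined. The segment contains an initial part of this list, whose length may depend on the answers in any way.

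Let $\Lambda(k)$ be the number of links after $\phi$ in which one of the first $k$ listed nodes is unrevealed and true. Expanding the product over links and using \eqref{eq:luck} gives $\Eb\,2^{\Lambda(k)}\le(1+2/D)^k$. Put $X=\max_{k\ge0}\big(\Lambda(k)-6k/D\big)\ge0$. By Jensen's inequality,
\[
\Eb X\le\log_2\sum_{k\ge0}2^{-6k/D}e^{2k/D}\le\log_2\sum_{k\ge0}e^{-2k/D}\le\log_2D .
\]
Let $X_r$ be this variable for the $r$-th segment, with $X_r=0$ if the segment or its link $\phi$ does not exist.

Suppose that $\tau\le t_{s-1}$ or that $\tau$ lies in one of the first $R$ segments. For each link, consider the first query of its true node. It is counted in $Q_0$ or $Q_1$, or else, in its segment, the link is heavy at the start, equals $\phi$, or is counted by $\Lambda$. Therefore
\[
\ell\le Q_0+Q_1+\frac{2Q}D+R+\frac{6Q}D+\sum_{r\le R}X_r .
\]
By \eqref{eq:Q} and the choice of $D$ and $R$, the right side has expectation at most $\ell/10$. By Markov's inequality, our supposition has probability at most $1/10$.

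Together with \eqref{eq:decode}, this shows that with $\Pb_s$-probability at least $0.7$, $\tau$ is finite and there are at least $R$ communication times between slots $t_{s-1}+1$ and $\tau$. This event is determined by the stopped run, so it is independent of $y_s$ and has the same probability under $\Pb_0$. The ranges of slots for different scales are disjoint. Hence the expected number of communication times under $\Pb_0$ is at least $0.7RL\ge c\,SAH\log N$, and the same holds on some null instance. \qed

\end{document}
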